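# Identifying Causal Effects from Post-treatment Proxies under Spatial and Non-spatial Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proxy methods for unmeasured confounding rely on a variable that treatment leaves unchanged, or on a known link between the measurements in different treatment arms. Studies of historical policies may have neither. The redlining analysis of Zhou, Yang and Reich (2025), for example, takes its proxies from a census held five years after the policy began. We show that identification survives when, as in their model, there is also a spatial confounder that is independent of the non-spatial one. Treatment may change every proxy in an unknown, non-monotone way, and the outcome may depend arbitrarily on treatment and both confounders. For a binary treatment assigned by a threshold rule, three values of the spatial confounder identify both potential-outcome distributions whenever the unknown error density is strictly log-concave. Two values are not enough, and log-concavity cannot be dropped. For $K+1$ ordered probit or logit grades, $2K+1$ values suffice. The spatial confounder need not be observed or smooth, because records of neighboring regions can replace it in shared-effect, conditional autoregressive and Gaussian spline models. For general binary assignment we obtain sharp bounds in closed form, and a necessary and sufficient condition for point identification.

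## 1 Introduction

### 1.1 Redlining and the 1940 Census

Zhou, Yang and Reich (2025) estimate the effect of redlining grades, introduced in 1935, on air pollution in 2010. Their model has two independent latent confounders: a spatial process $Z$ and non-spatial socio-economic status $U$. Unemployment, rent and racial composition in the 1940 Census serve as proxies for $U$. Their identification theorem assumes a constant effect, linear outcome and proxy equations, and no effect of the grade on any proxy.

The last assumption is hard to verify. The census postdates the maps, and rents and racial composition are among the things that the maps changed in later decades (Aaronson et al., 2021). Adjusting for a variable affected by treatment generally introduces bias (Rosenbaum, 1984). Linearity matters too, since the authors report poor performance in simulations with a misspecified outcome equation. We ask whether the effect can be identified with no pre-treatment measurement and no outcome model.

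### 1.2 Proxy variables and spatial confounding

The proxy methods of Kuroki and Pearl (2014) and Miao et al. (2018) need a measurement that treatment does not affect. Deaner (2023) studies other patterns of exclusion with three proxies. When every measurement is affected, the confounder can at best be recovered separately in each arm, with unrelated labels.

The closest work on this labeling problem is that of Zhou, Tang, Kong and Wang (2024). Their main nonparametric theorem assumes that one measurement ranks the latent classes in the same order in every arm. Their linear result assumes that some measurements are unaffected. Hansen et al. (2004) treat test scores affected by schooling within a linear factor model.

Instruments offer another way to link arms. Chernozhukov and Hansen (2005) and Vuong and Xu (2017) use an instrument excluded from a scalar outcome, together with rank similarity or rank invariance. Liu et al. (2026) let the instrument affect the outcome, but restrict that effect and assume multiplicative assignment.

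Spatial methods address the other confounder. Gilbert et al. (2021) adjust for location when all unmeasured confounding is a function of it. Schnell and Papadogeorgou (2020) and Tang et al. (2026) identify effects in parametric spatial models. Egami and Tchetgen Tchetgen (2024) use other units in a network as negative controls.

### 1.3 Contributions and structure of the paper

We show that the spatial confounder supplies the missing link between arms, although it is not a valid instrument. Consider a binary treatment with propensity $\pi(u,z)$. Because $U$ and $Z$ are independent, the distribution of $Z$ among treated regions with $U=u$ is its marginal distribution reweighted by $\pi(u,z)$. Among untreated regions the weight is $1-\pi(u,z)$. Each weight is recovered only up to a factor that depends on $u$. That factor, and the change from $\pi$ to $1-\pi$, both cancel in

$$
\kappa(u)=\frac{\pi(u,z_3)-\pi(u,z_2)}{\pi(u,z_2)-\pi(u,z_1)}. \tag{1}
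$$

Thus $\kappa(U)$ is a pre-treatment covariate that can be reconstructed in either arm from post-treatment data.

To our knowledge, the resulting theorems are the first to identify population causal effects under a continuous confounder with no outcome model and no assumed relation between the arms' measurement models.

Section 2 describes the model. Section 3 proves identification, derives sharp bounds and removes the need to observe the spatial confounder. Section 4 gives a stable way to compute the effect, and Section 5 concludes. Longer derivations are in the appendices.

## 2 Statistical methods

The record of a region is $T=(Y,A,W)$, with outcome $Y$, grade $A\in\{0,\dots,K\}$ and proxies $W$. The non-spatial confounder $U$ has law $\mu$. Spatial confounding is carried by a *site variable* $S$ with law $H$, which may be a location or a latent spatial state. All variables take values in standard Borel spaces. Our leading example is

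$$
Y(a)=\eta_a(U,S,\epsilon_y), \tag{2}
$$

$$
A=\sum_{k=1}^K I\{g(U)+Z+e>t_k\}, \tag{3}
$$

$$
W=m_A(U)+\epsilon_w, \tag{4}
$$

where $Z$ is a real function of $S$, and $U,S,e,\epsilon_y,\epsilon_w$ are independent. All functions and distributions are unknown, and $m_0,\dots,m_K$ are unrelated to one another. Zhou, Yang and Reich (2025) take $\eta_a$ to be linear and all $m_a$ to be the same linear map.

We call (3) *threshold assignment* when $t_1<\dots<t_K$ and $e$ is independent of $(U,S)$, with a continuous positive density $f$ and distribution function $F$. Put $t_0=-\infty$ and $t_{K+1}=\infty$.

For any assignment mechanism, write

$$
\pi_a(u,s)=P(A=a\mid U=u,S=s),\qquad \bar\pi_a(u)=\int\pi_a(u,s)\,H(ds),
$$

$$
y_a(u)=E\{Y(a)\mid U=u\},\qquad \psi_a=E\{Y(a)\}.
$$

We take outcomes to be bounded. Applying the results to $I(Y\le y)$ gives the distribution of each $Y(a)$ for an arbitrary real outcome, and hence its mean when that exists.

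## 3 Theoretical properties

A variable $R$ is *complete* for $L$ if every square-integrable $\varphi(L)$ with $E\{\varphi(L)\mid R\}=0$ vanishes almost surely.

**Assumption 1** (SUTVA). *There is no interference, and $Y=Y(A)$.*

**Assumption 2** (Latent Ignorability). *$Y(a)\perp A\mid(U,S)$ for every $a$.*

**Assumption 3** (Latent Positivity). *$\pi_a(U,S)>0$ almost surely for every $a$.*

**Assumption 4** (Independent Latent Processes). *$U\perp S$.*

**Assumption 5** (Post-treatment Proxies). *For each $a$ there is a signal $X_a=m_a(U)$ such that $W$, $(Y,S)$ and $U$ are mutually independent given $X_a$ and $A=a$. Conditionally on $A=a$, one of the following holds.*

*(a) $W=X_a+\epsilon\in\mathbb R^p$, where the coordinates of $\epsilon$ have mean zero and are independent of one another and of $X_a$. The signal is sub-Gaussian, any $q$ of its coordinates determine the others, and $p\ge2q+1$.*

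*(b) $W=X_a+\epsilon$ with errors as in (a). The signal is bounded, and each of its coordinates is a function of the others.*

*(c) $W=(W_1,W_2)$, where $W_1,W_2$ are independent and identically distributed given $X_a$, and $W_1$ is complete for $X_a$.*

Assumptions 1–4 are also made by Zhou, Yang and Reich (2025). The independence statement in Assumption 5 holds in (2)–(4) whenever each $m_a$ is one-to-one. Option (a) is a nonlinear version of the factor condition of Anderson and Rubin (1956), and it covers three proxies for a scalar confounder. Option (b) needs only two proxies in that case. Option (c) allows non-additive errors, as when two households are sampled from a region. Error distributions may differ between arms.

A quantity is *identified* if it has the same value in every model that satisfies the assumptions and reproduces the observed distribution. The option in Assumption 5, including $q$, is held fixed. Except in Theorem 3(b), competing models need not have threshold assignment. We mark their components with a tilde.

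### 3.1 Identification when sites are observed

Suppose first that we observe the law of $(T,S)$. This is the infill setting, in which $S$ is location and $Z$ is an unknown function of it.

**Theorem 1.** *Let Assumptions 1–5 hold, with threshold assignment. Suppose that either*

*(i) the support of $Z$ has at least $2K+1$ points, and $\det\{f(x_i-z_j)\}_{i,j\le2K}\ne0$ whenever the $x_i$ are distinct and the $z_j$ are distinct; or*

*(ii) the support of $Z$ is $\mathbb R$.*

*Then $\psi_0,\dots,\psi_K$ are identified.*

For $K=1$, the determinant condition holds for every strictly log-concave $f$. It holds for all $K$ when $f$ is normal or logistic, since these densities are strictly totally positive (Karlin, 1968). With either link, seven values of $Z$ are therefore enough for the four redlining grades.

We first describe what each arm reveals separately. Let $\Xi_a(u)$ be the law of $(Y,S)$ given $U=u$ and $A=a$. By Assumptions 3 and 4, its $S$-marginal has the positive density

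$$
r_a(u,s)=\pi_a(u,s)/\bar\pi_a(u) \tag{5}
$$

with respect to $H$. By Assumptions 1, 2 and 4, $y_a(u)$ is the mean of $Y/r_a(u,S)$ under $\Xi_a(u)$. So $\Xi_a(u)$ and $H$ determine both $r_a(u,\cdot)$ and $y_a(u)$.

**Lemma 1.** *Under Assumption 5, the law of $\Xi_a(U)$ given $A=a$ is identified. Under option (a) or (b), so is the law of $(X_a,Y,S)$ given $A=a$.*

The proof is in Appendix A. It remains to determine how the arms can be joined. Call a random vector $(u_0,\dots,u_K,c_0,\dots,c_K)$ with all $c_a>0$ *admissible* if, almost surely,

$$
\sum_{a=0}^K c_a\pi_a(u_a,s)=1\quad\text{for }H\text{-almost every }s, \tag{6}
$$

and if

$$
E\{c_a\varphi(u_a)\}=E\{\varphi(U)\}\quad\text{for every }a\text{ and every measurable }\varphi\ge0. \tag{7}
$$

**Proposition 1.** *Under Assumptions 1–5, the identified set of $(\psi_a)_{a=0}^K$ consists exactly of the vectors $(E\{y_a(u_a)\})_{a=0}^K$ generated by admissible vectors.*

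*Proof.* Take a competing model with confounder $\tilde U$, and put $\tilde p_a=\tilde P(A=a\mid\tilde U)>0$. Given $\tilde U$, draw $u_a$ from the true conditional law of $U$ given $A=a$ and $\Xi_a(U)=\tilde\Xi_a(\tilde U)$. By Lemma 1, this is defined almost surely, and

$$
\Xi_a(u_a)=\tilde\Xi_a(\tilde U),\qquad E\{\tilde p_a\varphi(u_a)\}=E\{\bar\pi_a(U)\varphi(U)\}.
$$

Set $c_a=\tilde p_a/\bar\pi_a(u_a)$. The second identity gives (7). The first identity and (5) give $\tilde\pi_a(\tilde U,\cdot)=c_a\pi_a(u_a,\cdot)$, and summing over $a$ gives (6). These steps use only Assumptions 3–5. The first identity also gives $\tilde y_a(\tilde U)=y_a(u_a)$, so $\tilde\psi_a=E\{y_a(u_a)\}$.

Conversely, let $\tilde U$ be an admissible vector, and draw $S\sim H$ independently. Assign grade $a$ with probability $c_a\pi_a(u_a,S)$. Given $(\tilde U,S)$, and independently of the grade, draw the potential outcome and proxies for arm $a$ from the true law of $(Y,W)$ given $U=u_a$, $S$ and $A=a$. By (7),

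$$
\tilde P(A=a,\ u_a\in du,\ S\in ds)=\pi_a(u,s)\,\mu(du)H(ds),
$$

so the observed law is unchanged. Assumptions 1–4 hold by construction. Given $\tilde U$ and $A=a$, the vector $(Y,S,W)$ has its true law given $U=u_a$ and $A=a$. Hence Assumption 5 holds with signal $m_a(u_a)$. Finally, $\tilde\psi_a=E\{y_a(u_a)\}$. ∎

*Proof of Theorem 1.* Fix a realization of an admissible vector that satisfies (6), and define

$$
\chi(x)=\sum_{a=0}^K c_a\,I\{t_a<x+g(u_a)\le t_{a+1}\}-1 .
$$

This step function has at most $2K$ jumps. We can therefore write $\chi(x)=\beta_0+\sum_{i=1}^{2K}\beta_iI(x>x_i)$ with distinct $x_i$. By (6), the continuously differentiable function $J(z)=E\chi(z+e)$ vanishes on the support of $Z$. Its derivative is

$$
J'(z)=\sum_{i=1}^{2K}\beta_i f(x_i-z).
$$

In case (i), Rolle's theorem gives $2K$ distinct zeros of $J'$, and the determinant condition forces $\beta_1=\dots=\beta_{2K}=0$. In case (ii), $J'\equiv0$. Taking Fourier transforms shows that $\sum_{k=1}^{2K}\beta_k\exp(i\xi x_k)=0$ for $\xi$ near zero, with the same conclusion. In both cases $J\equiv\beta_0$, so $\beta_0=0$ as well.

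Thus $\chi\equiv0$. The intervals in its definition are nonempty and their weights are positive, so every $c_a\le1$. But (7) gives $E(c_a)=1$, so $c_a=1$ almost surely. Then (7) says that $u_a\sim\mu$, and $E\{y_a(u_a)\}=\psi_a$. Proposition 1 completes the proof. ∎

### 3.2 Sharp bounds for a binary treatment

Now let $K=1$, with no threshold model. Let $w(u)$ be the $L^2(H)$ norm of $\pi_1(u,\cdot)-\bar\pi_1(u)$. Assume that $w(U)>0$ almost surely, so that the site always has some influence on assignment. Define

$$
d(u)=\frac{\pi_1(u,\cdot)-\bar\pi_1(u)}{w(u)},\qquad b_a(u)=\frac{\bar\pi_a(u)}{w(u)},\qquad \nu(du)=w(u)\,\mu(du).
$$

The unit vector $d(u)$ is the shape of the response to the site, and it generalizes (1). We have

$$
\pi_1=w(b_1+d),\qquad \pi_0=w(b_0-d),\qquad r_1=1+d/b_1,\qquad r_0=1-d/b_0 . \tag{8}
$$

Hence $r_a$ determines $(d,b_a)$. Since $\nu=\bar\pi_a\mu/b_a$, Lemma 1 shows that arm $a$ identifies the distribution of $(d,b_a,y_a)$ under $\nu$. Write $Q_h(\cdot\mid d)$ for the conditional quantile function of $h(U)$ given $d(U)$ under $\nu$.

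**Theorem 2.** *Let Assumptions 1–5 hold, with $K=1$ and $w(U)>0$ almost surely.*

*(a) The identified set of $(\psi_0,\psi_1)$ consists of the pairs*

$$
\int y_a(u_a)\{b_0(u_0)+b_1(u_1)\}\,\gamma(du_0,du_1),\qquad a=0,1, \tag{9}
$$

*where $\gamma$ has both marginals equal to $\nu$ and is concentrated on $\{d(u_0)=d(u_1)\}$.*

*(b) The identified set of $\psi_a$ is a closed interval. Its upper endpoint is*

$$
E\{y_a(U)I(A=a)\}+\int\!\!\int_0^1Q_{y_a}\{v\mid d(u)\}\,Q_{b_{1-a}}\{v\mid d(u)\}\,dv\,\nu(du), \tag{10}
$$

*and its lower endpoint has $1-v$ in place of $v$ in the second quantile function. In particular, $\psi_a$ is identified if and only if, given almost every value of $d$, at least one of $y_a$ and $b_{1-a}$ is constant.*

*(c) The weighted effect $E[w(U)\{Y(1)-Y(0)\}]/E\{w(U)\}$ is always identified.*

*Proof.* Insert (8) into (6) and separate the constant part from the part with mean zero under $H$. This shows that (6) is equivalent to

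$$
d(u_0)=d(u_1),\qquad c_0w(u_0)=c_1w(u_1)=\omega,\qquad\text{where }\omega=\{b_0(u_0)+b_1(u_1)\}^{-1}.
$$

Let $\gamma$ be the law of $(u_0,u_1)$ weighted by $\omega$. Then (7) says exactly that both marginals of $\gamma$ equal $\nu$. Conversely, for any $\gamma$ as in (a), the measure $\gamma/\omega$ has mass $P(A=0)+P(A=1)=1$. It gives an admissible vector with $c_a=\omega/w(u_a)$. Proposition 1 now proves (a).

In (9), the term $y_a(u_a)b_a(u_a)$ integrates to $E\{y_a(U)I(A=a)\}$ for every $\gamma$. The other term is the product of a bounded variable and an integrable variable whose conditional laws given $d$ are fixed. The mean of such a product is largest under the comonotone coupling and smallest under the countermonotone coupling (Cambanis et al., 1976). This gives the endpoints.

To attain either endpoint, draw $d$ and a uniform $v$. Then draw $u_a$ and $u_{1-a}$ from their conditional laws given $d$ and the required quantile values. Mixtures of the two couplings fill the interval. Given $d$, the endpoints differ by

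$$
\int_0^{1/2}\{Q_{y_a}(1-v\mid d)-Q_{y_a}(v\mid d)\}\{Q_{b_{1-a}}(1-v\mid d)-Q_{b_{1-a}}(v\mid d)\}\,dv .
$$

This is zero if either variable is constant. Otherwise both factors are positive for small $v$, and the integral is positive. This proves (b).

For (c), both $E\{w(U)Y(a)\}=\int y_a\,d\nu$ and the total mass of $\nu$ are identified from arm $a$. ∎

With two sites and monotone assignment, $\nu$ is proportional to the distribution of $U$ among compliers. That this distribution is visible in both arms is the idea behind Imbens and Rubin (1997) and Vuong and Xu (2017). Vuong and Xu join the arms by rank invariance. A third site makes that assumption unnecessary, and the next result shows that this is sharp.

**Corollary 1.** *Consider binary threshold assignment under Assumptions 1–5.*

*(a) Let $f$ be strictly log-concave, let $g(U)$ be non-degenerate, and let $Z$ take exactly two values. Then $\psi_a$ is identified only if $y_a(U)$ is constant.*

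*(b) The pair $(\psi_0,\psi_1)$ is identified in every model with error density $f$ and three-valued $Z$ if and only if $f$ is strictly log-concave.*

*Proof.* (a) With two values $z_1,z_2$, the shape $d$ is constant. If $b_0$ or $b_1$ were constant, then by (8) the ratio of the corresponding $\pi_0$ or $\pi_1$ at $z_2$ and $z_1$ would not depend on $u$. Both ratios are strictly monotone in $g(u)$, because $F$ and $1-F$ inherit strict log-concavity from $f$. Now apply Theorem 2(b).

(b) Sufficiency follows from Theorem 1. For necessity, fix $h>0$ and consider the curve $x\mapsto(F(x),F(x+h))$. It joins $(0,0)$ to $(1,1)$, lies above the diagonal, and has slope $f(x+h)/f(x)$. If no three of its points are collinear, its second divided differences have constant sign, so it is strictly concave. If this holds for every $h$, then $f(x+h)^2>f(x)f(x+2h)$ always, and $f$ is strictly log-concave.

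Otherwise there are $h$ and distinct $x_1,x_2,x_3$ that give collinear points. Take $t_1=0$, let $Z$ have values $-x_i$, and let $U$ be binary with $g(U)\in\{0,-h\}$ and one-to-one signals. Then $d$ is constant. But $\pi_1=(b_1+d)/(b_0+b_1)$ depends on $U$, so $b_0$ or $b_1$ does. Choose non-constant $y_0,y_1$ and apply Theorem 2(b). ∎

### 3.3 Identification when the spatial confounder is latent

Areal data contain one record per region, so the law of $T$ at a given site is not directly available. Neighbors can supply it. A neighbor's own $U$ shifts its assignment threshold, so its proxies and grade together measure the spatial process.

**Assumption 6** (Mirror Neighborhoods). *We observe records $R_1,R_2$ from two other sets of regions. Given $S$, the variables $T,R_1,R_2$ are independent, and $R_1,R_2$ have the same law. Also, $R_1$ is complete for $S$.*

By a *regular field model* we mean a collection of regions with spatial confounders $Z_j$ and the following properties.

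- Given the field, the variables of different regions are independent, and the law of those in region $j$ depends only on $Z_j$.
- Region $j$ satisfies Assumptions 1–5 with $S=Z_j$ and has probit or logit threshold assignment.
- In each region, the support of $g(U)$ has a finite accumulation point.

**Theorem 3.** *Let the site variable be unobserved.*

*(a) If the true model satisfies Assumption 6 and the conditions of Theorem 1, then the law of $(T,R_1,R_2)$ identifies $\psi_0,\dots,\psi_K$ among all models satisfying Assumptions 1–6. In a regular field model with the same mechanism in every region, Assumption 6 holds in each of these cases:*

- *three regions, including the target region, share one value of $Z$;*
- *the target region lies in the middle row of a rectangular lattice with an odd number of rows, at least three, and $Z$ is a Gaussian conditional autoregression with precision $\sigma^{-2}\{\operatorname{diag}(C\mathbf 1)-\rho C\}$, where $C$ is the rook adjacency matrix and $0<|\rho|<1$.*

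*(b) Consider regular field models for two regions, with a known common link and option (a) or (b) of Assumption 5. Let $(Z_1,Z_2)\sim N(0,\tau^2\Sigma)$, where $\tau>0$ is unknown and $\Sigma$ is known, with $\Sigma_{12}\ne0$. Within this class, the law of $(T_1,T_2)$ identifies $\tau$ and each region's $\psi_0,\dots,\psi_K$.*

The proof is in Appendix B. In part (a), the analyst need not know the link or the distribution of the field. Part (b) covers the spline process $Z_j=\sum_l\lambda_lB_{jl}$ of Zhou, Yang and Reich (2025) with independent $N(0,\tau^2)$ coefficients. Any two regions that share a basis function suffice, however many basis functions there are.

## 4 Computational details

For a binary treatment and three observed sites with $z_1<z_2<z_3$, joining the arms reduces to sorting. The order of the sites is the order of their treatment frequencies. By (8), the statistic (1) can be computed in either arm as

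$$
\kappa=\frac{r_a(\cdot,3)-r_a(\cdot,2)}{r_a(\cdot,2)-r_a(\cdot,1)}.
$$

Let $N_a$ be the law of $(\kappa,b_a,y_a)$ under $\nu/E\{w(U)\}$. This is its distribution in arm $a$, reweighted by $1/b_a$.

Fit a latent variable model separately in each arm to obtain estimates $\hat N_0,\hat N_1$. Restrict them to a fixed compact box that contains the true supports and on which $b_a$ is positive. Let $\hat\gamma$ be a coupling of $\hat N_0$ and $\hat N_1$ that matches equal quantiles of $\kappa$, and put

$$
\hat\theta=\frac{\int(y_1-y_0)(b_0+b_1)\,d\hat\gamma}{\int(b_0+b_1)\,d\hat\gamma}.
$$

**Theorem 4.** *Let Assumptions 1–5 hold, with probit or logit threshold assignment and bounded $g$. There is a constant $M$, depending only on the true model and the box, such that*

$$
|\hat\theta-(\psi_1-\psi_0)|\le M\delta,\qquad \delta=\mathcal W_1(\hat N_0,N_0)+\mathcal W_1(\hat N_1,N_1),
$$

*where $\mathcal W_1$ is the Wasserstein distance.*

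*Proof.* The derivative of $\log\kappa$ with respect to $g$ is the difference between the $f$-weighted means of $(\log f)'$ over two adjacent intervals. By strict log-concavity, it never vanishes. Since $g$ is bounded, $b_a=\ell_a(\kappa)$ for bounded Lipschitz functions $\ell_a$ on $\mathbb R$. Put $\ell=\ell_0+\ell_1$, and write $\kappa_a$ for the $\kappa$-coordinate from arm $a$.

The measures $N_0,N_1$ have the same $\kappa$-marginal, and quantile matching minimizes mean absolute distance. Hence $\int|\kappa_0-\kappa_1|\,d\hat\gamma\le\delta$. Also, $\int|b_a-\ell_a(\kappa_a)|\,d\hat N_a=O(\delta)$, because the integrand is Lipschitz and vanishes under $N_a$. For either $a$, we may therefore replace $b_0+b_1$ by $\ell(\kappa_a)$ at a cost $O(\delta)$. Since $b_0+b_1=1/w$ in the true model,

$$
\int y_a(b_0+b_1)\,d\hat\gamma=\int y_a\ell(\kappa)\,dN_a+O(\delta)=\frac{\psi_a}{E\{w(U)\}}+O(\delta).
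$$

In the same way, the denominator of $\hat\theta$ is $1/E\{w(U)\}+O(\delta)$. It is bounded away from zero by the choice of the box. ∎

The effect is thus estimated at least at the rate of the within-arm fits. Joining the arms creates no further ill-posed problem.

## 5 Discussion

A spatial confounder is usually treated as a source of bias. When it is independent of the non-spatial confounder, it also provides the information needed to use post-treatment proxies. In the framework proposed for redlining, identification therefore survives an effect of the maps on all three census variables. It also survives a nonlinear outcome, interactions between the confounders and heterogeneous effects.

The results have limitations. The independence in Assumption 4 carries the argument, and it is a substantive assumption when socio-economic status clusters in space. The proxies must remain informative about $U$ after treatment, and they may depend on the site only through the grade. Theorem 3(b) restricts the assignment and field distributions, while part (a) requires a symmetry.

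We do not treat continuous exposures, and we do not claim that $2K+1$ sites are necessary when $K\ge2$. Theorem 4 takes the within-arm estimates as given, and with unknown error distributions these may converge slowly. We have not reanalyzed the redlining data.

## Appendix A: Recovery within an arm

The next lemma is a symmetric form of the spectral arguments of Hu and Schennach (2008) and Vandermeulen and Scott (2019). Its use with mirror-image neighborhoods follows the idea of reflection positivity (Osterwalder and Schrader, 1973).

**Lemma 2.** *Suppose that $V,R_1,R_2$ are independent given a latent $L$, that $R_1,R_2$ have the same conditional law, and that $R_1$ is complete for $L$. Among all such representations, the law of $(V,R_1,R_2)$ determines the law of the random measure $P(V\in\cdot\mid L)$.*

*Proof.* For bounded $\varphi$ and $h$, put $k_\varphi=E\{\varphi(R_1)\mid L\}$ and $q_h=E\{h(V)\mid L\}$. By completeness, the $k_\varphi$ form a dense subspace of $L^2(L)$. Moreover,

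$$
\langle k_\varphi,q_hk_\chi\rangle=E\{\varphi(R_1)h(V)\chi(R_2)\}.
$$

Take a second representation. With $h=1$, this identity shows that $k_\varphi\mapsto\tilde k_\varphi$ is a well-defined isometry with dense domain and range. It extends to a unitary map $\mathcal U$ with $\mathcal U1=1$.

Multiplication by $q_h$ is a bounded operator, so the identity for general $h$ gives $\mathcal Uq_h=\tilde q_h\,\mathcal U$. Therefore

$$
E(q_{h_1}\cdots q_{h_n})=\langle1,q_{h_1}\cdots q_{h_n}1\rangle=E(\tilde q_{h_1}\cdots\tilde q_{h_n}).
$$

These moments determine the joint laws of the bounded variables $q_h$, and hence the law of the random measure. ∎

*Proof of Lemma 1.* Condition on $A=a$ and write $X=X_a$. By Assumption 5, $\Xi_a(U)$ is the law of $(Y,S)$ given $X$. Under option (c), apply Lemma 2 with $L=X$, $V=(Y,S)$ and $R_j=W_j$.

For (a) and (b) we adapt the argument of Gassiat et al. (2022). Let $\Phi(\zeta)=E\exp(i\zeta^\top X)$, with univariate marginals $\Phi_j$. These functions are entire, of order at most two under (a) and at most one under (b). For real $\zeta$ near zero, divide the characteristic function of $W$ by the product of its marginals. The errors cancel, so any competing model satisfies

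$$
\Phi(\zeta)\prod_j\tilde\Phi_j(\zeta_j)=\tilde\Phi(\zeta)\prod_j\Phi_j(\zeta_j). \tag{11}
$$

By analytic continuation, (11) holds on $\mathbb C^p$.

Fix $j$ and $\zeta_j=\omega\in\mathbb C$. Since $X_j$ is a function of $X_{-j}$, the map $\zeta_{-j}\mapsto\Phi(\zeta)$ is the Fourier transform of the law of $X_{-j}$ weighted by the nowhere-zero function $\exp(i\omega X_j)$. It is therefore not identically zero. The same holds for $\tilde\Phi$. Choose $\zeta_{-j}$ at which both maps, and all $\Phi_k,\tilde\Phi_k$ with $k\ne j$, are nonzero. Then (11) shows that $\Phi_j$ and $\tilde\Phi_j$ vanish to the same order at $\omega$.

By Hadamard's factorization theorem, $\tilde\Phi_j/\Phi_j$ is the exponential of a polynomial, of degree at most two under (a) and at most one under (b). Both functions equal one at zero, and $EX_j=EW_j=E\tilde X_j$. Hence (11) gives

$$
\tilde\Phi(\zeta)=\Phi(\zeta)\exp\Big(-\tfrac12\sum_j\delta_j\zeta_j^2\Big),\qquad \delta_j=\operatorname{var}\tilde X_j-\operatorname{var}X_j,
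$$

with all $\delta_j=0$ under (b).

Under (a), we may exchange the two models so that $G=\{j:\delta_j\ge0\}$ has at least $q+1$ elements. Then $\tilde X_G$ has the law of $X_G$ plus independent normal errors with variances $\delta_j$. If some $\delta_j>0$, coordinate $j$ of $\tilde X_G$ is not a function of its other coordinates, contrary to (a). So all $\delta_j\le0$. Repeating the argument with the models exchanged gives $\delta_j=0$ for all $j$.

Thus $\Phi=\tilde\Phi$, and the error characteristic function is identified near zero. For bounded $h$,

$$
E\{h(Y,S)\exp(i\zeta^\top W)\}=E\{h(Y,S)\exp(i\zeta^\top X)\}\,E\exp(i\zeta^\top\epsilon).
$$

This identifies the first factor on the right near zero, and hence everywhere. The law of $(X,Y,S)$ follows. ∎

We also note that $W$ is complete for $X_a$ given $A=a$ under all three options. Under (c) this is immediate. Under (a) or (b), $E\{\varphi(X)\mid W\}=0$ makes the entire function $E\{\varphi(X)\exp(i\zeta^\top X)\}$ vanish near zero, so $\varphi(X)=0$.

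## Appendix B: Latent spatial confounding

We use two facts.

**(F1)** *Let $F$ be the normal or logistic distribution function, and let $V$ be integrable. If $E\{VF(x+Z)\}=0$ on a set of $x$ with a finite accumulation point, then $E\{V\exp(i\xi Z)\}=0$ for all real $\xi$.*

Indeed, $F$ extends to a bounded analytic function on a horizontal strip, so the expectation vanishes for every $x$. Differentiate and take Fourier transforms, noting that the transform of $f$ has no real zeros.

**(F2)** *Let $Z=BL+\zeta$, where $B$ is invertible and $\zeta$ is normal, possibly degenerate, and independent of $L$. Then $Z$ is complete for $L$.*

Indeed, $E\{\varphi(L)\mid Z\}=0$ gives $E\{\varphi(L)\exp(i\xi^\top BL)\}=0$ for all $\xi$.

**Lemma 3.** *In a regular field model, let $V$ be a square-integrable function of the field and let $G$ be a finite set of regions. If $E(V\mid T_j,\,j\in G)=0$, then $E(V\mid Z_j,\,j\in G)=0$.*

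*Proof.* First let $G=\{j\}$, and put

$$
v(u)=E(V\mid U_j=u,A_j=K)=E\{V\,r_K(u,Z_j)\}.
$$

This function is square-integrable in arm $K$. By Assumption 5, it depends on $u$ only through the signal. Since $W_j$ is independent of the field given $(U_j,A_j)$, the hypothesis gives $E\{v(U_j)\mid W_j,A_j=K\}=0$. Completeness of the proxies gives $v=0$. Thus $E[V F\{g(u)-t_K+Z_j\}]=0$ for $\mu$-almost every $u$. By continuity and (F1), $E\{V\exp(i\xi Z_j)\}=0$ for all $\xi$.

For general $G$, the hypothesis says that $E[V\prod_{j\in G}E\{h_j(T_j)\mid Z_j\}]=0$ for all bounded $h_j$. Apply the one-region result to $V$ times all factors but one. This replaces that factor by $\exp(i\xi_jZ_j)$. Doing so for each region in turn gives $E\{V\exp(i\sum_j\xi_jZ_j)\}=0$ for all $\xi$. ∎

*Proof of Theorem 3(a).* By Lemma 2, $P(T\in\cdot\mid S)$ and $\tilde P(T\in\cdot\mid\tilde S)$ have the same law. Couple $S$ and $\tilde S$ so that these random measures are equal, and put $S^*=(S,\tilde S)$. Regard each model as having site variable $S^*$, with a mechanism that uses only its own coordinate. Both satisfy Assumptions 1–5 and give the same law of $(T,S^*)$. Theorem 1 gives $\tilde\psi_a=\psi_a$.

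It remains to check the examples. For three regions sharing $Z$, take $S=Z$ and let $R_1,R_2$ be the other two records. Lemma 3 gives completeness.

For the lattice, let $S$ be the field on the middle row, and let $R_1,R_2$ be the records on the two adjacent rows. The Markov property and reflection symmetry give the conditional independence and the equality of laws. Let $\Omega_+$ be the block of the precision matrix for the rows above the middle. The field on the adjacent upper row has the form $BS+\zeta$, with $\zeta$ normal and independent of $S$. Here $B$ is $\rho\sigma^{-2}$ times the diagonal block of $\Omega_+^{-1}$ for that row. That block is positive definite, so Lemma 3 and (F2) give completeness. ∎

*Proof of Theorem 3(b).* Take two models in the class with the same law of $(T_1,T_2)$.

*Step 1: the latent propensities.* Given $Z_1$, the record $T_2$ is independent of $(U_1,T_1)$. Region 1 therefore satisfies Assumptions 3–5 with the observed site variable $T_2$. The first part of the proof of Proposition 1 gives a vector satisfying (6) and (7) for this site variable.

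With $J$ as in the proof of Theorem 1, condition (6) now reads $E\{J(Z_1)\mid T_2\}=0$. Lemma 3 and (F2) give $J\equiv0$, and hence $c_a=1$ as before. In particular, $\tilde p_K=\bar\pi_K(u_K)$. By construction, the two sides are independent given $\tilde\Xi_K(\tilde U)$, so both are the same function of it. By Lemma 1, $P_1=\bar\pi_K(U_1)$ is therefore the same function of the arm-$K$ signal in both models. The same holds for the corresponding variable $P_2$ in region 2.

Lemma 1 for region 2, with site variable $T_1$, identifies the joint law of $T_1$ with the grade and signal of region 2. Using that grade and signal as the site variable for region 1, it then identifies the joint law of both grades and both signals. So we know the law of $(T_1,P_2)$ on $\{A_2=K\}$, and that of $(P_1,P_2)$ on $\{A_1=A_2=K\}$. We also know the marginal law of $P_j$, which is $\Lambda_j(dp)=P(A_j=K,P_j\in dp)/p$.

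*Step 2: the variance.* Put $F_j(x)=E\{F(x+Z_j)\}$, so that $P_j=F_j\{g(U_j)-t_K\}$. On $\{A_1=A_2=K\}$, the law of $(P_1,P_2)$ has density

$$
C_\tau(p_1,p_2)=E\big[F\{F_1^{-1}(p_1)+Z_1\}\,F\{F_2^{-1}(p_2)+Z_2\}\big]
$$

with respect to $\Lambda_1\otimes\Lambda_2$. This function is analytic in each argument, and the support of each $\Lambda_j$ has an accumulation point in $(0,1)$. Hence $C_\tau=C_{\tilde\tau}$ on $(0,1)^2$.

Let $\xi\sim N(0,\Sigma)$ and $F_0=F-\tfrac12$, which is odd and strictly increasing. Then

$$
C_\tau(\tfrac12,\tfrac12)-\tfrac14=E\Big[F_0(\tau|\xi_1|)\,F_0(\tau|\xi_2|)\,E\{\operatorname{sign}(\xi_1\xi_2)\mid|\xi_1|,|\xi_2|\}\Big].
$$

For a centered bivariate normal vector, the inner expectation almost surely has the sign of $\Sigma_{12}$. The right side is therefore strictly monotone in $\tau$, and $\tilde\tau=\tau$.

*Step 3: the law at a site.* For bounded $h$, put $q_h(z)=E\{h(T_1)\mid Z_1=z\}$. Step 1 identifies

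$$
E\{h(T_1)I(A_2=K)\mid P_2=p\}=E\big[q_h(Z_1)F\{F_2^{-1}(p)+Z_2\}\big]
$$

for $\Lambda_2$-almost every $p$. By Step 2, both models have the same law of $(Z_1,Z_2)$. Facts (F1) and (F2), applied to $q_h-\tilde q_h$, give $q_h=\tilde q_h$ almost everywhere. The models thus have the same law of $(T_1,Z_1)$, and Theorem 1(ii) applies. Region 2 is treated in the same way. ∎
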